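\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{question}{Question}
\newcommand{\In}{\text{In-nodes}}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{A short proof of the characterization of positive-rate key-cast\\
in acyclic networks with one eavesdropping node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In key-cast, the nodes of a directed acyclic network use independent
private randomness to give a common key to a set of terminals, which have
no outgoing edges. Decoding must be exact, and the key must be independent
of everything that any single non-terminal node draws or receives.
Langberg and Effros characterized the networks in which this is possible
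at positive rate, and did the same for secure multicast. We derive both
characterizations from one theorem with a short proof. Achievability uses
a known random parity code. The converse takes two executions that the
eavesdropper cannot distinguish, that give different keys, and that are
as close as possible. One cut-and-paste step then produces a source with
the required connection to all terminals at once.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many cryptographic tasks begin with a group of users who already share a
secret key. The \emph{key-cast} problem \cite{LE22} asks how a noiseless
network can supply that key. Unlike secure multicast \cite{CY02}, it does
not require the delivery of a message held by a particular node. The key
may combine randomness from several nodes, and so may be hidden even from
the nodes that helped to create it.

Langberg and Effros \cite{LE24} studied both tasks in acyclic networks in
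which every node can generate randomness, the eavesdropper observes one
node, and any positive rate is acceptable. They answered the following
questions, which Section~\ref{sec:model} makes precise.

\begin{question}[Secure multicast]
\label{q:1}
When can a source $s$ deliver a message to all terminals while hiding it
from each of the other non-terminal nodes?
\end{question}

\begin{question}[Secure key-cast]
\label{q:2}
When can the terminals obtain a common key that is hidden from each
non-terminal node?
\end{question}

Their answers are phrased in terms of \emph{protected cut vertices}.
Their code moves a bit from one cut vertex to the next, using rerouted
disjoint paths and a chain of one-time pads at each protected vertex.
Their key-cast converse groups the sources into classes, removes the
classes inductively by means of two claims on functional dependence, and
passes to an auxiliary network when the eavesdropper is itself a source.
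We know of no other proof of the key-cast characterization. The later
work \cite{SL26} concerns rates against several nodes under stronger
connectivity assumptions.

We prove both characterizations without these steps. Say that $s$
\emph{bypasses} $u$ if, for each terminal $d$, node $s$ is an ancestor of
$d$ and is joined to $d$ by an undirected path that avoids $u$ and stays
among the ancestors of $d$. Theorem~\ref{thm:main} shows that both tasks
come down to finding, for each possible eavesdropper, a source that
bypasses it.

\noindent{\bf $\bullet$ Achievability.}
For each terminal, every ancestor splits the sum of its inputs into random
shares and passes them on. Flipping a source bit, together with the bits
along its bypassing paths, changes the key and nothing that $u$ sees.

\noindent{\bf $\bullet$ Converse.}
The difficulty is that \emph{one} source must serve \emph{all} terminals,
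which does not follow by treating the terminals separately. We take two
executions that look the same to $u$, give different keys, and differ in
the randomness of as few nodes as possible. They differ at some source
$s$ that reaches all terminals. If $s$ did not bypass $u$, splicing the
executions would give a closer pair.

Several ingredients are known. For one sender and one receiver, Renault,
Renou, and Tomala \cite{RRT14} characterize secrecy in directed networks
through undirected paths that avoid the adversary, and Jain \cite{Jain04}
gives a topological criterion for wiretapped edges. We therefore claim no
novelty for the one-source, one-terminal case of Theorem~\ref{thm:main}.
Random flows of the kind used in our code are standard in this setting;
see in particular the $st$-flow protocol of \cite{MNS11} and its network
coding form in \cite[Sec.~V]{Ando26}. Summing source bits to form the key,
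and using an independent copy of the code for each terminal, are taken
from \cite{LE24}. Splicing executions is the rectangle argument of
communication complexity and private computation \cite{KN97,CK91}. Our
contributions are the closest-pair argument for several terminals and the
short lemma that identifies bypassing with protection.

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} proves the
main theorem, and Section~\ref{sec:cut} deduces the two characterizations
of \cite{LE24}. Neither section relies on an outside result. The key-cast
theorem is also stated in \cite{LE24} as an assertion about the particular
protocol designed there. The Appendix proves that form as well.

\section{Model}
\label{sec:model}

We use the model of \cite{LE24}, in notation that covers both questions.
All sums of bits are modulo $2$.

\noindent{\bf $\bullet$ Network:}
$G=(V,E)$ is a finite directed acyclic graph, and $D\subseteq V$ is a
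nonempty set of terminals, which have no outgoing edges. Each node $v$
holds a private supply $M_v$ of uniform bits. All these bits are
independent.

\noindent{\bf $\bullet$ Codes:}
The \emph{view} $Y_v$ of node $v$ consists of $M_v$ and the messages on
the edges entering $v$. Nodes act in topological order, and each message
leaving $v$ is an arbitrary function of $Y_v$. Since only positivity of the
rate matters, the edge alphabets may be any finite sets.

\begin{definition}[Feasibility]
\label{def:code}
Let $S\subseteq V$ and $U\subseteq V\setminus D$. An \emph{$(S,U)$-code}
is a code together with a random variable $K$ satisfying the following.
\begin{itemize}
\item {\bf Key:} $K$ is a function of $(M_s:s\in S)$ and is uniform on a
finite set of size at least $2$.
\item {\bf Decoding:} $H(K\mid Y_d)=0$ for every $d\in D$.
\item {\bf Secrecy:} $K$ is independent of $Y_u$ for every $u\in U$.
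\end{itemize}
\emph{Positive-rate key-cast} is possible if there is a
$(V,V\setminus D)$-code. \emph{Positive-rate secure multicast} from
$s\notin D$ is possible if there is an
$(\{s\},V\setminus(D\cup\{s\}))$-code in which $K$ consists of bits of
$M_s$.
\end{definition}

The eavesdropper thus sees the random bits of its node, as intended in
\cite[Sec.~I and footnote~1]{LE24}. For multicast it is equivalent to give
it only the incoming messages, since for $u\ne s$ those messages and $K$
are jointly independent of $M_u$.

\noindent{\bf $\bullet$ Outcomes:}
In analyzing a given code we may assume that each $M_v$ has a finite range
$\Omega_v$, all of whose elements have positive probability.\footnote{Replace
$M_v$ by the table it induces from incoming messages to outgoing messages
or, at a terminal, to the decoded key. There are finitely many tables;
discard those of probability zero. The new views are functions of the old
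ones, so secrecy persists. The key is a function of the tables. The tables
outside $S$ are independent of $(M_s:s\in S)$, so fixing them to any value
of positive probability expresses $K$ through the tables in $S$.}
An \emph{outcome} is a point $\omega\in\prod_v\Omega_v$. It determines the
views $Y_v(\omega)$ and the key $K(\omega)$. Every outcome has positive
probability, so decoding is correct at every outcome.

\section{Answering Questions~\ref{q:1} and~\ref{q:2}}
\label{sec:main}

\subsection{Preliminary notation and definitions}

For $d\in D$, let $A_d$ be the set of nodes with a directed path to $d$,
including $d$, and let $G_d$ be the subgraph induced by $A_d$. Every edge
entering a node of $A_d$ belongs to $G_d$. In particular, $Y_d$ depends
only on the randomness of nodes in $A_d$. Let $A=\bigcap_{d\in D}A_d$. An
\emph{undirected path} is a simple path that may use edges in either
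direction.

\begin{definition}[Bypassing]
A node $s$ \emph{bypasses} a node $u$ if $s\in A$ and, for every $d\in D$,
some undirected path from $s$ to $d$ in $G_d$ does not contain $u$. In
particular, $s\neq u$.
\end{definition}

For example, let $D=\{d\}$ and $E=\{(s,u),(u,d),(x,s),(x,d)\}$. Then $s$
bypasses $u$ through the path $s,x,d$, although the only directed path
from $s$ to $d$ contains $u$.

\subsection{Statement of main theorem}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, let $S\subseteq V$ and
$U\subseteq V\setminus D$. An $(S,U)$-code exists if and only if
$S\cap A\ne\emptyset$ and every $u\in U$ is bypassed by some $s\in S$. In
that case there is a binary linear $(S,U)$-code, with at most $|D|$ bits
per edge, whose key is the sum of one bit from each node of $S\cap A$.
\end{theorem}

\subsection{The ``parity'' protocol}

\begin{protocol}
\label{prot:parity}
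Each $v\in S\cap A$ draws a uniform bit $m_v$. Put $m_v=0$ for all other
nodes, and let $K=\sum_v m_v$. For each terminal $d$, every edge $e$ of
$G_d$ carries a bit $b^d_e$, chosen as follows. A node
$v\in A_d\setminus\{d\}$ has at least one outgoing edge in $G_d$. It puts
fresh uniform bits on all but a fixed one of these edges, and chooses the
remaining bit so that
\begin{equation}
\label{eq:parity}
\sum_{e\text{ in }G_d,\ e\text{ incident with }v} b^d_e \;=\; m_v .
\end{equation}
\end{protocol}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
For {\bf achievability}, run Protocol~\ref{prot:parity}. The key is a
uniform bit because $S\cap A\neq\emptyset$. Add the equations
\eqref{eq:parity} over $v\in A_d\setminus\{d\}$. Each edge of $G_d$ not
entering $d$ is counted twice, so the bits $b^d_e$ entering $d$ sum to
$K+m_d$. Hence $d$ can decode.

The choices of the random bits correspond bijectively to the solutions
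$(m,b)$ of the system \eqref{eq:parity}, so all solutions are equally
likely. Fix $u\in U$, and let $s\in S$ bypass $u$ through paths $P_d$,
$d\in D$. Flip $m_s$, and flip $b^d_e$ for every $d$ and every edge $e$ of
$P_d$. Each equation has either zero or two of its terms flipped, so this
is an involution on the solutions. It flips $K$. It preserves $m_u$ and all
bits on edges incident with $u$, and these determine $Y_u$. Thus $K$ is
uniform given $Y_u$.

For the {\bf converse}, consider any $(S,U)$-code. We first observe that
\begin{equation}
\label{eq:differ}
\text{two outcomes with different keys differ at some node of }S\cap A.
\end{equation}
Indeed, pass from one outcome to the other by changing one coordinate at a
time. Some step, say at node $s$, changes the key. Then $s\in S$. The step
also changes the view of every terminal, so $s\in A$. Since $K$ is not
constant, \eqref{eq:differ} gives $S\cap A\ne\emptyset$.

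Fix $u\in U$. As $K$ is nonconstant and independent of $Y_u$, there are
outcomes $\omega,\omega'$ with
\begin{equation}
\label{eq:pair}
Y_u(\omega)=Y_u(\omega')\qquad\text{and}\qquad K(\omega)\ne K(\omega').
\end{equation}
Choose such a pair that differs at as few nodes as possible. By
\eqref{eq:differ}, it differs at some $s\in S\cap A$, and $s\neq u$
because $M_u$ is part of $Y_u$. We show that $s$ bypasses $u$.

Suppose not. Then for some terminal $d$, the undirected component $C$ of
$s$ in $G_d-u$ does not contain $d$. Since $G_d$ contains a path from $s$
to $d$, this forces $u\in A_d$. Let $\omega''$ agree with $\omega'$ on $C$
and with $\omega$ elsewhere. We claim that
\begin{equation}
\label{eq:splice}
Y_v(\omega'')=
\begin{cases}
Y_v(\omega'), & v\in C,\\
Y_v(\omega), & v\in A_d\setminus C.
\end{cases}
\end{equation}
Use induction in topological order. The private randomness of $v$ is as
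claimed by the definition of $\omega''$. Consider an edge $(w,v)$, and
recall that $w\in A_d$. If $w$ and $v$ are both in $C$ or both outside
$C$, its message is as claimed by the induction hypothesis for $w$.
Otherwise the edge is incident with $u$, so its message is determined by
$Y_u$ and is the same under $\omega$ and $\omega'$. By the hypothesis for
$w$, it carries that message under $\omega''$ too. This proves
\eqref{eq:splice}.

Both $u$ and $d$ lie in $A_d\setminus C$, and $Y_d$ determines $K$.
Therefore
\[
Y_u(\omega'')=Y_u(\omega)=Y_u(\omega')
\qquad\text{and}\qquad
K(\omega'')=K(\omega)\neq K(\omega').
\]
So the pair $\omega'',\omega'$ satisfies \eqref{eq:pair}. It agrees
wherever $\omega$ and $\omega'$ agree, and also at $s$. This contradicts
minimality.
\end{IEEEproof}

\section{The answers in terms of cut vertices}
\label{sec:cut}

\subsection{Preliminary definitions}

Let $\In(u)$ be the set of nodes with an edge into $u$. For a fixed $u$,
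write $v\reach w$ if $G-u$ has a directed path, possibly of length zero,
from $v$ to $w$. The following restates
\cite[Definitions~III.1--III.3]{LE24}.

\begin{definition}[Protected cut vertex]
\label{def:protected}
Let $s\in A_d$. A node $u\notin\{s,d\}$ is a \emph{cut vertex} of $(s,d)$
if it lies on every directed path from $s$ to $d$. It is \emph{protected}
if, for some $\ell\ge1$, there are nodes $x_1,\dots,x_\ell$ and nodes
$y_1,\dots,y_\ell\in\In(u)$ such that, with $y_{\ell+1}=d$,
\begin{equation}
\label{eq:alt}
s\reach y_1,\qquad\text{and}\qquad
x_j\reach y_j,\quad x_j\reach y_{j+1}\quad(1\le j\le \ell).
\end{equation}
\end{definition}

The paths in \eqref{eq:alt} need not be disjoint. Together they form the
``alternating path'' of \cite{LE24}, with colliders $y_1,\dots,y_\ell$. A
terminal has no outgoing edges and so is never a cut vertex.

\subsection{Statement of the characterizations}

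Both statements are in the model of Section~\ref{sec:model}. We make
explicit that sources must reach all terminals. This is implicit in
\cite{LE24}, where a protocol is run between every source and every
terminal.

\begin{corollary}[{\cite[Theorem~III.1 and Corollary~III.1]{LE24}}]
\label{cor:multicast}
Positive-rate secure multicast from $s$ is possible if and only if
$s\in A$ and, for all $d\in D$, all cut vertices of $(s,d)$ are protected.
\end{corollary}

\begin{corollary}[{\cite[Corollary~IV.1]{LE24}}]
\label{cor:keycast}
Positive-rate key-cast is possible if and only if there is a nonempty
$S\subseteq A$ such that, for every non-terminal $u$, the set
\[
S_u=\{s\in S\setminus\{u\}: u\text{ is an unprotected cut vertex of }
(s,d)\text{ for some }d\in D\}
\]
differs from $S\setminus\{u\}$. If any $S$ has this property, then $S=A$
does.
\end{corollary}

The cases $u\notin S$ and $u\in S$ are the two conditions displayed in
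\cite{LE24}. There $u$ also ranges over the terminals. This adds nothing
when $|D|\ge2$, since then $A\cap D=\emptyset$ and $S_u=\emptyset$ for
$u\in D$. When $D=\{d\}$, key-cast is trivial and $S=\{d\}$ meets our
condition. Unless $d$ is isolated, adding an in-neighbor of $d$ to $S$
meets it at $u=d$ as well.

\subsection{Proof of Corollaries~\ref{cor:multicast} and~\ref{cor:keycast}}

\begin{lemma}
\label{lem:translate}
Let $s\in A_d$ and $u\notin\{s,d\}$. Some undirected path from $s$ to $d$
in $G_d$ avoids $u$ if and only if $u$ is not an unprotected cut vertex of
$(s,d)$.
\end{lemma}

\begin{IEEEproof}
If $u$ is not a cut vertex, both conditions hold. So let $u$ be a cut
vertex, which implies $u\in A_d$.

If $u$ is protected, every path in \eqref{eq:alt} ends in $A_d$ and hence
lies in $G_d$. Their union connects $s$ to $d$ and avoids $u$.

Conversely, let $s=v_0,\dots,v_n=d$ be an undirected path in $G_d-u$. From
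each $v_j$ follow a directed path to $d$, stopping just before $u$ if it
is met. This gives $t_j\in\In(u)\cup\{d\}$ with $v_j\reach t_j$. We have
$t_n=d$, and $t_0\ne d$ because $u$ is a cut vertex. Let $\ell\geq1$ be
least with $t_\ell=d$. For $1\le j\le\ell$, put $y_j=t_{j-1}$, and let
$x_j$ be the tail of the edge joining $v_{j-1}$ and $v_j$. Then
$s\reach t_0$, $x_j\reach v_{j-1}\reach t_{j-1}$, and
$x_j\reach v_j\reach t_j$, which is \eqref{eq:alt}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the corollaries]
By Lemma~\ref{lem:translate}, a node $s\in A$ bypasses a non-terminal
$u\ne s$ exactly when there is no $d\in D$ for which $u$ is an unprotected
cut vertex of $(s,d)$. Corollary~\ref{cor:multicast} is therefore
Theorem~\ref{thm:main} for $(\{s\},V\setminus(D\cup\{s\}))$-codes, where
the key produced is the source bit $m_s$. In Corollary~\ref{cor:keycast},
the condition $S_u\ne S\setminus\{u\}$ says that some node of $S$ bypasses
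$u$. This persists when $S$ is enlarged to $A$, and for $S=A$ it is the
condition of Theorem~\ref{thm:main} for $(V,V\setminus D)$-codes.
\end{IEEEproof}

\section{Conclusions and open problems}

In acyclic networks with one eavesdropping node, the zero-error,
perfect-secrecy characterizations of \cite{LE24} follow from flipping bits
along paths and splicing a closest pair of outcomes. The proof also shows
that no search for a source set is needed: Protocol~\ref{prot:parity} with
$S=A$ achieves key-cast whenever any code does. We have not addressed
optimal rates or key-cast against colluding nodes. The converse uses the
fact that an eavesdropper separating $s$ from $d$ lies in $A_d$, where
\eqref{eq:splice} controls its view. A coalition may have members outside
$A_d$.

\appendix[The protocol form of the key-cast theorem]

Theorem~IV.1 of \cite{LE24} asserts that a specific scheme, Protocol~IV.1
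there, achieves key-cast whenever any code does. We describe that scheme
and check it by the same flipping argument. Nothing above depends on this
appendix.

\begin{protocol}[The scheme of \cite{LE24} for a pair $(s,d)$, $s\in A_d$]
\label{prot:LE}
If $s=d$, nothing is sent. Otherwise let $u_1,\dots,u_c$ be the cut
vertices of $(s,d)$ in topological order, and put $u_0=s$, $u_{c+1}=d$,
and $z_0=m_s$. Stage $i=1,\dots,c+1$ runs as follows.
\begin{itemize}
\item The stage uses either two internally disjoint directed paths
$R_i,R_i'$ from $u_{i-1}$ to $u_i$, or a single edge $R_i=(u_{i-1},u_i)$.
In the first case $u_{i-1}$ draws a fresh bit $r_i$ and sends it along
$R_i'$. In the second, $r_i=0$. In both, it sends $z_{i-1}+r_i$ along
$R_i$.
\item If $u_i$ is a protected cut vertex, nodes and paths as in
\eqref{eq:alt} are fixed, and $R_i$ ends with the edge $(y_1,u_i)$. Each
$x_j$ draws a fresh \emph{pad} bit $a_{i,j}$ and sends it along its paths
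to $y_j$ and $y_{j+1}$. Node $y_1$ adds $a_{i,1}$ to the bit it sends on
the last edge of $R_i$. For $2\le j\le\ell$, node $y_j$ sends
$a_{i,j-1}+a_{i,j}$ to $u_i$.
\item Node $u_i$ sets $z_i$ to the sum of the bits it receives in this
stage.
\end{itemize}
\end{protocol}

Such routes exist. Every directed path from $s$ to $d$ visits the $u_i$ in
order, and a node separating $u_{i-1}$ from $u_i$ would be a further cut
vertex. By Menger's theorem \cite{Menger27}, if a node reaches another and
no third node separates them, then they are joined by an edge or by two
internally disjoint directed paths. If $u_i$ is protected, the path
$s\reach y_1$ followed by $(y_1,u_i)$ extends to $d$ and so contains
$u_{i-1}$. Let $Q$ be its part from $u_{i-1}$ to $u_i$. If $(u_{i-1},u_i)$
is an edge, take $R_i=Q$, with that edge as $R_i'$ when it differs from
$Q$. Otherwise take two internally disjoint paths, find the last node of
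$Q$ before $u_i$ that lies on one of them, and reroute that path along $Q$
from there to obtain $R_i$. The proof below applies to every choice of
routes.

\begin{theorem}[{\cite[Theorem~IV.1]{LE24}}]
In the model of Section~\ref{sec:model}, positive-rate key-cast is
possible if and only if, for some nonempty $S\subseteq A$, the following
is a $(V,V\setminus D)$-code with key $K=\sum_{s\in S}m_s$: each $s\in S$
draws a uniform bit $m_s$, and Protocol~\ref{prot:LE} is run for every
pair in $S\times D$, with independent fresh bits.
\end{theorem}

\begin{IEEEproof}
The ``if'' direction is immediate. For the other, take $S$ from
Corollary~\ref{cor:keycast}. In each run, $z_i=z_{i-1}+a_{i,\ell}$ in a
stage with pads, and $z_i=z_{i-1}$ in any other stage. The terminal
receives the last pad of each stage with pads, so it recovers every $m_s$
and hence $K$.

Fix a non-terminal $u$, and choose $s\in S\setminus\{u\}$ outside $S_u$.
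Flip $m_s$. For each $d\in D$, also flip the following fresh bits of the
run $(s,d)$.
\begin{itemize}
\item If $u$ is not a cut vertex of $(s,d)$, flip each $r_i$ for which $u$
lies on $R_i$. These bits are not drawn by $u$. Every $z_i$ flips. Node
$u$ receives only pads, bits $z_{i-1}+r_i$ with $u$ on $R_i$, and bits
$r_i$ with $u$ on $R_i'$. All of these are unchanged.
\item Otherwise $u$ is a protected cut vertex $u_i$. Flip all pads of
stage $i$. Their paths avoid $u$. In stage $i$, node $u$ receives only
$r_i$, $z_{i-1}+r_i+a_{i,1}$, and the sums $a_{i,j-1}+a_{i,j}$, all of
which are unchanged. By acyclicity, in any other stage it receives only
pads of that stage.
\end{itemize}
The runs of the other sources are unaffected. We have flipped a fixed set
of independent uniform bits in a way that preserves $Y_u$ and flips $K$.
Hence $K$ is uniform given $Y_u$.
\end{IEEEproof}

\end{document}
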